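# The Cost of Choosing the Rank in Eigensystem Truncation of Smoothing Splines

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncating the eigensystem of the reproducing kernel makes a smoothing spline cheap to compute, and a well-chosen rank can also make it more accurate. We ask how much risk is added when the rank and the smoothing parameter are both chosen from the data. The truncated smoothers increase with the rank but do not commute, so the theory of ordered smoothers does not apply. We show that an average of two truncated splines has risk within $C\sigma^2\log(2\chi)$ of the best one, where $\chi$ is a condition number of the design. For cubic splines and balanced designs, this cost does not depend on the sample size, the number of ranks, or the unknown function. For unbalanced designs we prove a matching worst-case lower bound, valid for all estimators. It also shows that commutativity cannot be dropped from Kneip's theorem on ordered smoothers.

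## 1. Introduction

Smoothing splines are a standard tool in nonparametric regression, and their formulation in a reproducing kernel Hilbert space (RKHS) treats many models at once (Wahba 1990). An exact fit to $n$ observations generally takes $O(n^3)$ operations. Xu and Wang (2019) reduce this cost by keeping the first $K$ eigenfunctions of the kernel, which do not depend on the design and can be stored in advance. Their simulations show that $K$ also matters statistically. For their most oscillatory test function, with $\sigma=0.1$, the mean squared error is $1.9\times10^{-4}$ for the exact spline, $0.4\times10^{-4}$ for $K=40$, and $0.47$ for $K=30$. The best rank depends on the unknown function. What does it cost to learn it from the data?

The corresponding question for the smoothing parameter is well understood. Here and below, risk means the expected sum of squared errors. Li (1986) proved that Mallows' $C_p$ is asymptotically optimal for smoothing splines. Kneip (1994) gave nonasymptotic bounds for *ordered smoothers*, which are totally ordered families of commuting matrices between $0$ and $I$. His bounds do not depend on the size of the family. Bellec and Yang (2020) showed that an aggregate has risk within $C\sigma^2$ of the best member of such a family, and within $C\sigma^2\log(2q)$ for a union of $q$ families. For general linear estimators, the known bounds pay the logarithm of the number of candidates (Dai et al. 2014; Bellec 2018).

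Less is known about the rank. Ruppert (2002) and Kauermann and Opsomer (2011) proposed rules for the dimension of a penalized spline. Amini (2021) showed that truncation can reduce the maximum risk of kernel ridge regression, and Bach (2026) studied optimal low rank thin plate smoothers. The last two papers truncate an eigenbasis computed from the design, so their smoothers commute. With a stored eigensystem they generally do not. For ranks up to $\bar K$, the best available bound is $C\sigma^2\log(2\bar K)$, obtained by treating each rank as a separate family. We know of no work that decides whether this logarithm is necessary.

In this paper we show that the answer depends on the design. For general smoothing splines, we replace $\bar K$ by a condition number that can be computed before the responses are seen. For the cubic spline, let $\kappa$ be the ratio of the largest to the smallest count in a histogram of the design. We prove that the worst-case cost is of exact order

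$$\sigma^2\log\min(\bar K,\kappa)$$

when the minimum is large, and is $O(\sigma^2)$ when it is bounded. The lower bound already holds for a fixed smoothing parameter, where the smoothers satisfy all of Kneip's conditions except commutativity. We also give the bound that replaces his for such families.

Section 2 defines the estimates and states the upper bounds. Section 3 treats the cubic spline and states the lower bound. Proofs are in the appendices.

## 2. Choosing the Rank and the Smoothing Parameter

Section 2.1 recalls the truncated spline, Section 2.2 defines two data-driven estimates, and Section 2.3 bounds their risks.

### 2.1 The truncated smoothing spline

We use the model and notation of Xu and Wang (2019):

$$y_i=\mathcal L_if+\epsilon_i,\qquad i=1,\dots,n.$$

Here $f$ belongs to an RKHS $\mathcal H=\mathcal H_0\oplus\mathcal H_1$, the $\mathcal L_i$ are bounded linear functionals, and $\mathcal H_0=\operatorname{span}\{\phi_1,\dots,\phi_p\}$. We take the errors to be independent $N(0,\sigma^2)$ with $\sigma$ known. Write

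$$\mathbf f=(\mathcal L_1f,\dots,\mathcal L_nf)^\top,\qquad \|g\|_n^2=\frac1n\sum_{i=1}^n(\mathcal L_ig)^2,\qquad J(g)=\|P_1g\|_{\mathcal H}^2,$$

where $P_1$ projects onto $\mathcal H_1$. We also write $J(\cdot,\cdot)$ for the associated bilinear form. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ denote the Euclidean or operator norm, the Frobenius norm and the $L_2$ norm. The $k$th largest eigenvalue of a symmetric matrix is $e_k(\cdot)$.

Let $\sum_k\delta_k\Phi_k(x)\Phi_k(z)$ be the Mercer expansion of the kernel of $\mathcal H_1$, with $\delta_1\ge\delta_2\ge\cdots$. The truncated spline minimizes

$$\sum_{i=1}^n(y_i-\mathcal L_ig)^2+n\lambda J(g)\quad\text{over}\quad \tilde{\mathcal H}_K=\mathcal H_0\oplus\operatorname{span}\{\Phi_1,\dots,\Phi_K\}.$$

Assume that $T=(\mathcal L_i\phi_j)$ has full column rank. Let $(Q_1\ Q_2)$ be an orthogonal matrix in which $Q_1$ spans the columns of $T$. Put

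$$\tilde\Sigma_K=\Big(\sum_{k\le K}\delta_k\,\mathcal L_i\Phi_k\,\mathcal L_j\Phi_k\Big)_{i,j},\qquad S_K=\frac1nQ_2^\top\tilde\Sigma_KQ_2,\qquad S_0=0 .$$

The fitted values are $A_{K,\lambda}\mathbf y$, where (Wahba 1990, Section 1.3)

$$A_{K,\lambda}=Q_1Q_1^\top+Q_2H_{K,\lambda}Q_2^\top,\qquad H_{K,\lambda}=S_K(S_K+\lambda I)^{-1}.\tag{1}$$

We include $\lambda=0$ and $\lambda=\infty$ by continuity. In the positive semidefinite order $\preceq$, these matrices increase with $K$ and decrease with $\lambda$.

### 2.2 Two data-driven estimates

Let $\mathcal A=\{A_{K,\lambda}:1\le K\le\bar K,\ 0\le\lambda\le\infty\}$. The benchmark is the oracle risk

$$\mathcal R^*(f)=\min_{A\in\mathcal A}E\|A\mathbf y-\mathbf f\|^2 .$$

The first estimate is $\hat A\mathbf y$, where $\hat A\in\mathcal A$ minimizes

$$C_p(A)=\|\mathbf y-A\mathbf y\|^2+2\sigma^2\operatorname{tr}A .$$

The second is $\bar{\mathbf f}=(A_1+A_2)\mathbf y/2$, where $(A_1,A_2)\in\mathcal A^2$ minimizes

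$$C_p(A_1)+C_p(A_2)-\tfrac14\|(A_1-A_2)\mathbf y\|^2 .\tag{2}$$

Criterion (2) is the $Q$-aggregation criterion of Dai et al. (2014) and Bellec (2018), restricted to midpoints. Aggregates of two candidates go back to Audibert (2007), and Kanade et al. (2024) use a midpoint. After one QR decomposition, both minimizations involve only matrices of order $p+\bar K$.

### 2.3 Risk bounds

Fix $1<\alpha\le\beta$ and a positive sequence $\theta_k$ with

$$(j/k)^\beta\le\theta_k/\theta_j\le(j/k)^\alpha,\qquad j\le k.\tag{3}$$

For a spline of order $m$ on an interval, one takes $\theta_k$ proportional to $k^{-2m}$. Let $\chi\ge1$ satisfy

$$e_K(S_K)\ge\theta_K,\qquad \|S_{\bar K}-S_{K-1}\|\le\chi\theta_K,\qquad K=1,\dots,\bar K,\tag{4}$$

and set $\chi=\infty$ if (4) cannot be met. The first inequality says that the retained eigenfunctions remain independent on the design. The second says that the later ones contribute little there. Indeed, by the variational characterization of singular values,

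$$e_K(S_K)=\min_{g\in\tilde{\mathcal H}_K\setminus\mathcal H_0}\frac{\|g\|_n^2}{J(g)},\qquad \|S_{\bar K}-S_{K-1}\|\le\max_{0\ne g\in\operatorname{span}\{\Phi_K,\dots,\Phi_{\bar K}\}}\frac{\|g\|_n^2}{J(g)}.\tag{5}$$

**Theorem 1.** *Let $\psi=2\min(\chi,\bar K)$. For every $f\in\mathcal H$ and $0<\eta\le1$,*

$$E\|\bar{\mathbf f}-\mathbf f\|^2\le\mathcal R^*(f)+C\sigma^2\log\psi,\tag{6}$$

$$E\|\hat A\mathbf y-\mathbf f\|^2\le(1+\eta)\mathcal R^*(f)+\frac{C\sigma^2}{\eta}\log\frac\psi\eta,\tag{7}$$

*where $C$ depends only on $\alpha$ and $\beta$.*

The next result requires no condition on the design. It applies in particular to the choice of $K$ for a fixed $\lambda$.

**Theorem 2.** *Replace $\mathcal A$ by any compact, totally ordered family of symmetric matrices with $0\preceq A\preceq I$. The matrices need not commute. Then (6) and (7) hold with $\psi=2+\|\mathbf f\|/\sigma$ and an absolute constant $C$.*

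Theorems 1 and 2 are proved in Appendix A.

**Remarks:**

1. Suppose that $\mathcal H_0$ and $\mathcal H_1$ are orthogonal in $L_2$ and that $\delta_k\asymp k^{-\alpha}$, as for periodic and spherical splines. If $c_1\|g\|_2^2\le\|g\|_n^2\le c_2\|g\|_2^2$ on $\tilde{\mathcal H}_{\bar K}$, then (5) gives $\chi\le Cc_2/c_1$, with $C$ depending only on the kernel.
2. Apart from (4), the proof uses only that $S_K-S_{K-1}$ is positive semidefinite of rank at most one. Theorem 1 therefore also applies to the eigensystem that Xu and Wang compute at pre-selected points, with $\chi$ calculated from the corresponding matrices.
3. We pass from covering numbers to risk bounds by chaining, as Bellec and Yang (2020) do. The new ingredient is the covering bound in Lemma 2. Near the oracle, either few ranks are possible, or few values of $\lambda$ and few dyadic blocks of ranks need to be considered.

## 3. The Cubic Spline

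We now specialize to the model in the simulations of Xu and Wang (2019). Thus $\mathcal L_if=f(x_i)$, $\mathcal H=W_2^2[0,1]$, $J(f)=\int_0^1(f'')^2$, and

$$\mathcal H_0=\operatorname{span}\{1,x-\tfrac12\},\qquad \mathcal H_1=\Big\{f:\int_0^1f=0,\ f(0)=f(1)\Big\}.$$

All constants in this section are absolute.

### 3.1 Upper bound

Divide $[0,1]$ into $C_0\bar K$ equal bins, where $C_0$ is a sufficiently large fixed integer. Define the *imbalance* $\kappa$ of the design as the largest bin count divided by the smallest.

**Theorem 3.** *Condition (4) holds with $\theta_k$ proportional to $k^{-4}$ and $\chi\le C\kappa$. Consequently, for every $f$,*

$$E\|\bar{\mathbf f}-\mathbf f\|^2\le\mathcal R^*(f)+C\sigma^2\log\{2\min(\bar K,\kappa)\}.$$

Theorem 3 is proved in Appendix B. For $x_i=i/n$ and $n\ge C_0\bar K$, the imbalance is bounded. For a sample from a density bounded away from zero and infinity, it is bounded with probability tending to one when $\bar K\log n=o(n)$. In both cases, choosing $K$ and $\lambda$ adds only $O(\sigma^2/n)$ to the mean squared error.

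### 3.2 Lower bound

**Theorem 4.** *For every sufficiently large integer $L$, there are a density $w$ on $[0,1]$ with $\max w/\min w\le2L^{24}$ and a value $\lambda>0$ with the following property. If the empirical distribution of the design converges weakly to $w$, then for all large $n$ there is a finite set $\mathcal F\subset W_2^2[0,1]$ such that*

$$\max_{f\in\mathcal F}\ \min_{K\le4L}E\|A_{K,\lambda}\mathbf y-\mathbf f\|^2\le11\sigma^2,\tag{8}$$

*whereas every estimator $\check{\mathbf f}$ satisfies*

$$\max_{f\in\mathcal F}E\|\check{\mathbf f}-\mathbf f\|^2\ge c\sigma^2\log L.\tag{9}$$

*Moreover, $\operatorname{tr}A_{K,\lambda}\le10$ for $K\le4L$, and $\|\mathbf f\|\le\sigma L^{10}$ for $f\in\mathcal F$.*

**Corollary 1.** *If $\min(\bar K,\kappa)$ is sufficiently large, then*

$$\sup_{\text{designs}}\ \inf_{\check{\mathbf f}}\ \sup_{f\in W_2^2[0,1]}\big\{E\|\check{\mathbf f}-\mathbf f\|^2-\mathcal R^*(f)\big\}\asymp\sigma^2\log\min(\bar K,\kappa),$$

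*where the first supremum is over designs of any size with imbalance at most $\kappa$.*

Theorem 4 and Corollary 1 are proved in Appendix C.

**Remarks:**

1. The density $w$ puts most of its mass near eight points, so each fit is nearly the smoothest interpolant of its rank at those points. On a certain interval, interpolants of different ranks differ by nearly orthogonal ripples of comparable size. Knowing the right rank supplies the right ripple at almost no cost in variance. Otherwise the ripple must be found among many candidates.
2. The family in (8) is totally ordered. Without commutativity, therefore, no estimator satisfies a general bound $C(\mathcal R^*+\sigma^2)$ for ordered families. The bound on $\|\mathbf f\|$ shows that the logarithm in Theorem 2 is also of the right order.
3. The total variance always increases with $K$, but the bias need not decrease. Applying (9) to $A_{4L,\lambda}\mathbf y$ gives an $f$ whose squared bias is at least $(c\log L-10)\sigma^2$ at rank $4L$. By (8), it is at most $11\sigma^2$ at a smaller rank.
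4. We have not optimized the constants. The lower bound applies to generalized maximum likelihood, which Xu and Wang use to select $\lambda$, but our upper bounds concern only the estimates of Section 2.2.

## Appendix A. Proofs of Theorems 1 and 2

By (1), all fits share the component $Q_1Q_1^\top\mathbf y$. It adds the same amount to every loss and does not affect either minimization. We may therefore work with the matrices $H_{K,\lambda}$ and with $y=Q_2^\top\mathbf y/\sigma=\mu+\epsilon$, where $\epsilon$ is standard normal.

Fix a matrix $H_*$ of minimal risk and define

$$d(H,H')^2=\|(H-H')\mu\|^2+\|H-H'\|_F^2,\qquad \ell(\lambda)=\min\{k\ge1:\theta_k\le\lambda\},$$

with $\ell(0)=\infty$. By (3), $\ell(\lambda/2)\le2\ell(\lambda)$. Balls refer to the metric $d$, and constants may depend on $\alpha$ and $\beta$.

For fixed $K$, the matrices $H_{K,\lambda}$ are simultaneously diagonal, with entries monotone in $\lambda$. Hence $d^2$ is superadditive along this path. A ball of radius $\rho$ therefore contains at most

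$$1+4\rho^2/\zeta^2\tag{A.1}$$

points of the path with mutual distances at least $\zeta$.

Lemmas 1 and 2 assume (4).

**Lemma 1.** *Let $0\le K<K'\le\bar K$, $0<\lambda,\lambda'<\infty$, and $h_k=\min(1,\theta_k/\lambda)$.*

*(a) $H_{K',\lambda}$ has rank $K'$, and $h_k/2\le e_k(H_{K',\lambda})\le\chi h_k$ for $k\le K'$. Also $\operatorname{tr}H_{K',\lambda}\le C\chi\ell(\lambda)$.*

*(b) The difference*
$$H_{K',\lambda}-H_{K,\lambda}=\lambda^{-1}(I-H_{K,\lambda})(S_{K'}-S_K)(I-H_{K',\lambda})$$
*is positive semidefinite of rank $K'-K$. For $j\le K'-K$, its $j$th eigenvalue lies in $[h_{K'}/2,\ \chi h_{K+j}]$.*

*(c) If $\operatorname{rank}B\le K$, then $\|H_{K',\lambda}-B\|_F^2\ge\frac14\sum_{K<k\le K'}h_k^2$. This also holds for $\lambda=0$, with $h_k=1$.*

*(d) At every rank, $H_{K,\lambda'}-H_{K,\lambda}=(1-\lambda'/\lambda)H_{K,\lambda'}(I-H_{K,\lambda})$.*

*Proof.* Weyl's inequalities and (4) give

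$$\theta_k\le e_k(S_k)\le e_k(S_{K'})\le\|S_{K'}-S_{k-1}\|\le\chi\theta_k .$$

The eigenvalue bounds in (a) follow. By (3), $\sum_kh_k\le\ell+\sum_{k>\ell}(\ell/k)^\alpha\le C\ell$ with $\ell=\ell(\lambda)$, which bounds the trace.

The formula in (b) is the resolvent identity, and it shows that the rank is at most $K'-K$. By Weyl's inequalities, the $j$th eigenvalue is at most $\|H_{K',\lambda}-H_{K+j-1,\lambda}\|\le\chi h_{K+j}$. Since $H_{K,\lambda}$ has rank $K$, the $(K'-K)$th eigenvalue is at least $e_{K'}(H_{K',\lambda})\ge h_{K'}/2$.

Part (c) follows from (a) and the Eckart–Young theorem. Part (d) is checked in an eigenbasis of $S_K$. ∎

For $\rho,\tau\ge1$, let $\mathcal S(\rho,\tau)$ consist of the matrices $H_{K,\lambda}$ within distance $\rho$ of $H_*$ which, if $0<\lambda<\infty$, also satisfy

$$b^\top H_{K,\lambda'}b\le\tau\ell(\lambda')\quad\text{for all }0<\lambda'\le\lambda/2,\qquad b=(I-H_{K,\lambda})\mu.\tag{A.2}$$

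This condition says that the bias cannot be reduced much by smoothing less. We will see that it holds for near minimizers of $C_p$.

**Lemma 2.** *Let $0<\zeta\le1$ and $X=2\chi\rho\tau/\zeta$. Then $\mathcal S(\rho,\tau)$ can be covered by $X^C$ balls of radius $\zeta$.*

*Proof.* It suffices to use radius $2\zeta$. One ball is centered at the zero matrix, which takes care of $\lambda=\infty$.

*Step 1: ranks $K\le\ell(\lambda)$.* Let $K_-$ be the smallest rank of a matrix in $\mathcal S(\rho,\tau)$. Here $h_k=1$ for $k<K$, so Lemma 1(c) gives $K_-\le K\le K_-+1+16\rho^2$. By (A.1), $X^C$ balls cover these matrices. From now on $K>\ell(\lambda)$ and $0<\lambda<\infty$.

*Step 2: reduction to few values of $\lambda$.* For $\lambda_0\in[\lambda,2\lambda]$, Lemma 1(a,d) and (A.2) give

$$d(H_{K,\lambda},H_{K,\lambda_0})^2\le\Big(\frac{\lambda_0}\lambda-1\Big)^2\big(b^\top H_{K,\lambda/2}b+\operatorname{tr}H_{K,\lambda}\big)\le C\Big(\frac{\lambda_0}\lambda-1\Big)^2\chi\tau\ell(\lambda).\tag{A.3}$$

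Take a large constant $C_1$ and distinguish three cases.

(i) Suppose $\lambda>X^{C_1}\theta_1$. Then $\ell(\lambda/2)=1$, and $H=H_{K,\lambda}$ has norm at most $\chi X^{-C_1}\le1/2$. Thus $\mu^\top H\mu\le4b^\top Hb\le4\tau$, and

$$d(H,0)^2\le\|H\|(4\tau+C\chi)\le\zeta^2 .$$

These matrices are already covered.

(ii) Suppose $\lambda\le X^{C_1}\theta_1$ and $\ell(\lambda)\le X^{C_1}$. Then $\lambda\ge X^{-\beta C_1}\theta_1$ by (3). By (A.3), rounding $\lambda$ upward to a geometric grid of $X^C$ points moves the matrix by at most $\zeta$.

(iii) Suppose $\ell(\lambda)>X^{C_1}$. Consider two matrices $H_{K,\lambda}$ and $H_{K',\lambda'}$ in this case, with $K\le K'$. Their Frobenius distance is at most $2\rho$. Lemma 1(b,c) gives $\|H_{K',\lambda'}-H_{K,\lambda'}\|_F\le4\chi\rho$, and therefore

$$\|H_{K,\lambda}-H_{K,\lambda'}\|_F\le6\chi\rho.$$

For $\ell(\lambda)/2\le k\le\ell(\lambda)$, the eigenvalue $s=e_k(S_K)$ satisfies $2^{-\beta}\le s/\lambda\le2^\beta\chi$. Hence

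$$\Big|\frac s{s+\lambda}-\frac s{s+\lambda'}\Big|\ge\frac c\chi\min\Big(1,\Big|\frac{\lambda'}\lambda-1\Big|\Big).$$

Summing the squares over these $k$ gives $|\lambda'/\lambda-1|\le C\chi^2\rho/\sqrt{\ell(\lambda)}\le1/2$. So all values of $\ell(\lambda)$ in this case are within a factor two of some $\ell_1$, and all values of $\log\lambda$ lie in an interval of length $C\chi^2\rho/\sqrt{\ell_1}$. By (A.3), a grid of spacing $c\zeta/\sqrt{\chi\tau\ell_1}$ in $\log\lambda$ suffices for upward rounding. It has at most $X^C$ points.

Now fix a grid value $\lambda_0$ from (ii) or (iii). Let $\mathcal K$ be the set of ranks of the matrices rounded to it, and put $K_0=\min\mathcal K$ and $H_K=H_{K,\lambda_0}$. These $H_K$ have mutual distances at most $4\rho$. Since $K_0>\ell(\lambda_0)$, we have $h_k=\theta_k/\lambda_0$ for $k\ge K_0$. In an eigenbasis of $S_K$, rounding multiplies each coordinate of $b$ by a number in $[1,2]$. Thus $b_K=(I-H_K)\mu$ satisfies

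$$b_K^\top H_{K,\lambda'}b_K\le4\tau\ell(\lambda'),\qquad K\in\mathcal K,\quad 0<\lambda'\le\lambda_0/4.\tag{A.4}$$

It remains to cover $\{H_K:K\in\mathcal K\}$ by $X^C$ balls of radius $\zeta$.

*Step 3: one dyadic block of ranks.* Let $M\ge K_0$ and $M\le K<K'\le2M$. By Lemma 1(b) and (3), the nonzero eigenvalues of $H_{K'}-H_K$ lie between $ch_M$ and $\chi h_M$. With $F(K)=h_M(\mu^\top H_K\mu+\operatorname{tr}H_K)$, it follows that

$$c\{F(K')-F(K)\}\le d(H_K,H_{K'})^2\le\chi\{F(K')-F(K)\}.$$

The increasing function $F$ therefore varies by at most $C\rho^2$ on $\mathcal K\cap[M,2M]$. This block needs at most $1+C\chi\rho^2/\zeta^2$ balls.

*Step 4: distant ranks.* Put $i_0=\lceil C_2\log X\rceil$, with $C_2$ large, and $K_1=2^{i_0}K_0$. Step 3 covers the $i_0$ blocks up to $K_1$. Suppose that $K\in\mathcal K$ exceeds $K_1$. Lemma 1(c) gives $K_0h_{2K_0}^2\le64\rho^2$, so by (3)

$$K_1h_{K_1}^2\le C2^{-i_0}\rho^2.$$

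Set $\lambda'=\chi\theta_{K_1}$ and $\Delta=S_K-S_{K_1}$. Then $\|\Delta\|\le\lambda'\le\lambda_0/4$ and $\ell(\lambda')\le K_1$. Since $s\mapsto s/(s+\lambda')$ is operator monotone,

$$\Delta^2\preceq2\lambda'^2\Delta(\Delta+\lambda'I)^{-1}\preceq2\lambda'^2H_{K,\lambda'} .$$

Lemma 1(a,b) and (A.4) now give

$$d(H_K,H_{K_1})^2\le\lambda_0^{-2}\big(b_K^\top\Delta^2b_K+\operatorname{tr}\Delta^2\big)\le2\chi^2h_{K_1}^2(4\tau+C\chi)K_1\le\zeta^2 .$$

One more ball covers all these ranks. ∎

Next define

$$Z(H)=2\epsilon^\top(H-H_*)y-2\operatorname{tr}(H-H_*),\qquad D(H)=\|(H-H_*)y\|^2 .$$

Expanding the squares shows that

$$\|Hy-\mu\|^2-\|H_*y-\mu\|^2=C_p(H)-C_p(H_*)+Z(H).\tag{A.5}$$

We use the following consequence of Laurent and Massart (2000, Lemma 1) and the normal tail bound. For a vector $v$, a symmetric matrix $B$ and $t>0$, with probability at least $1-Ce^{-t}$,

$$|v^\top\epsilon+\epsilon^\top B\epsilon-\operatorname{tr}B|\le C\{(\|v\|+\|B\|_F)\sqrt t+\|B\|t\}.\tag{A.6}$$

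**Lemma 3.** *Let $\rho\ge1$ and $t\ge1+\log\rho$. Let $\mathcal S$ be a nonrandom set of symmetric matrices between $0$ and $I$, all within distance $\rho$ of $H_*$. Suppose that for every $0<\zeta\le1$ it is covered by $(e^t/\zeta)^{C_3}$ balls of radius $\zeta$. Then, with probability at least $1-Ce^{-t}$,*

$$\sup_{H\in\mathcal S}\big\{|Z(H)|+|D(H)-d(H,H_*)^2|\big\}\le C(\rho\sqrt t+t),$$

*where $C$ depends only on $C_3$.*

*Proof.* Put $G=H-H_*$, so that $\|G\|\le1$. The two variables have the form in (A.6), with $(v,B)=(2G\mu,2G)$ and $(2G^2\mu,G^2)$ respectively. In both cases $\|B\|\le2$ and $\|v\|+\|B\|_F\le4\rho$. The identity $G^2-G'^2=G(G-G')+(G-G')G'$ shows that $H\mapsto(v,B)$ is Lipschitz on $\mathcal S$ with constant $C\rho$.

Choose nets $\mathcal N_j\subset\mathcal S$ of radius $2^{-j}/\rho$ with $\log|\mathcal N_j|\le C(t+j)$, for $j\ge0$. By (A.6) and a union bound, both variables are at most $C(\rho\sqrt t+t)$ in absolute value on $\mathcal N_0$, except with probability $Ce^{-t}$. Likewise, their increments from each point of $\mathcal N_j$ to its nearest point in $\mathcal N_{j-1}$ are at most $C2^{-j}(t+j)$, except with probability $Ce^{-t-j}$. Sum over $j$ and use continuity. ∎

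*Proof of Theorem 1.* Let $\Gamma(H)=C_p(H)-\min C_p$ and $u(H)=1+d(H,H_*)^2+\Gamma(H)$. Fix $x\ge1$, and first suppose $\chi\le\bar K$.

Apply (A.6) to $B=H_{\bar K,\theta_k}$ with $t=k+x$, for each $k\ge1$. Since $H_{K,\lambda'}\preceq H_{\bar K,\theta_{\ell(\lambda')}}$, with probability at least $1-Ce^{-x}$ we have

$$\epsilon^\top H_{K,\lambda'}\epsilon\le C\chi x\,\ell(\lambda')\quad\text{for all }K\text{ and }\lambda'>0 .$$

Work on this event. Let $H=H_{K,\lambda}$ and $H'=H_{K,\lambda'}$, with $0<\lambda'\le\lambda/2<\infty$, and put $r=(I-H)y$. By Lemma 1(d),

$$\|(I-H')y\|^2=\|\{I-(1-\lambda'/\lambda)H'\}r\|^2\le\|r\|^2-\tfrac12r^\top H'r .$$

As $C_p(H)-C_p(H')\le\Gamma(H)$, we obtain $r^\top H'r\le2\Gamma(H)+4\operatorname{tr}H'$. Now $b=r-(I-H)\epsilon$, and $H$ commutes with $H'$. Therefore

$$b^\top H'b\le2r^\top H'r+2\epsilon^\top H'\epsilon\le C\chi x\,u(H)\,\ell(\lambda').$$

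Thus $u(H)\le2^i$ implies that $H$ belongs to the nonrandom set $\mathcal S_i=\mathcal S(2^{i/2},C\chi x2^i)$. By Lemma 2, Lemma 3 applies to $\mathcal S_i$ with $t=\log\psi+i+x$.

If $\bar K<\chi$, let $\mathcal S_i$ instead contain all candidates within distance $2^{i/2}$ of $H_*$. The implication is then immediate, and (A.1), applied to each rank, supplies the covering bound.

In either case, take a union bound over $i\ge0$. With probability at least $1-Ce^{-x}$, every candidate $H$ satisfies

$$Z(H)-\eta\{D(H)+\Gamma(H)\}\le C(\sqrt{ut}+t)-\eta(u-1)\le\frac{Ct}\eta-\frac{\eta u}2,$$

where $u=u(H)$ and $t=\log(\psi u)+x$. Maximizing over $u\ge1$ and integrating the tail in $x$ gives

$$Z(H)\le\eta\{D(H)+\Gamma(H)\}+V_\eta\quad\text{for all }H,\qquad EV_\eta\le\frac C\eta\log\frac\psi\eta,\tag{A.7}$$

for a nonnegative random variable $V_\eta$.

For the $C_p$ minimizer $\hat H$, we have $\Gamma(\hat H)=0$ and $D(\hat H)\le2\|\hat Hy-\mu\|^2+2\|H_*y-\mu\|^2$. Inequality (7) follows from (A.5) and (A.7), with $\eta/6$ in place of $\eta$.

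Finally, let $(H_1,H_2)$ minimize (2). Put $D_i=D(H_i)$ and $D_{12}=\|(H_1-H_2)y\|^2$. Replacing either member by $H_*$ or by $\hat H$ cannot decrease (2). Hence, for $i=1,2$,

$$C_p(H_i)-C_p(H_*)\le\tfrac14(D_{12}-D_{3-i}),\qquad \Gamma(H_i)\le\tfrac14D_{12}\le\tfrac12(D_1+D_2).$$

The loss of the midpoint is the average of the two losses minus $D_{12}/4$. By (A.5), it exceeds the loss of $H_*$ by at most

$$\tfrac12\{Z(H_1)+Z(H_2)\}-\tfrac18(D_1+D_2).$$

By (A.7), this is at most $V_{1/8}$, which proves (6). ∎

*Proof of Theorem 2.* Work directly in $\mathbb R^n$, with $\mu=\mathbf f/\sigma$. Let $H_1\preceq\cdots\preceq H_m$ lie in a ball of radius $\rho$, and put $G_j=H_{j+1}-H_j$. Since $G_j^2\preceq G_j$ and $\operatorname{tr}(G_jG_k)\ge0$,

$$\sum_jd(H_j,H_{j+1})^2\le\mu^\top(H_m-H_1)\mu+\|H_m-H_1\|_F^2\le2\rho\|\mu\|+4\rho^2 .$$

The candidates in the ball are therefore covered by $1+(2\rho\|\mu\|+4\rho^2)/\zeta^2$ balls of radius $\zeta$. The argument for the case $\bar K<\chi$ above now applies with $\psi=2+\|\mu\|$. ∎

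## Appendix B. Proof of Theorem 3

**Lemma 4.** *For the cubic spline, $\delta_k\asymp k^{-4}$ and $\Phi_{2j}(x)=\sqrt2\sin2\pi jx$, while $\Phi_{2j-1}$ is even about $1/2$. Moreover,*

$$J(g)\le CK^4\|g\|_2^2,\qquad g\in\tilde{\mathcal H}_K.\tag{B.1}$$

*Proof.* Reflection about $1/2$ splits $\mathcal H_1$ into odd and even parts, which are orthogonal in both inner products. The odd part consists of the odd periodic functions in $W_2^2$. Its eigenfunctions are $\sqrt2\sin2\pi jx$, with eigenvalues $(2\pi j)^{-4}$.

On the even part the only constraint is $\int f=0$. An eigenfunction with eigenvalue $\omega^{-4}$ therefore solves the free beam equation $\Phi''''=\omega^4\Phi$, with $\Phi''=\Phi'''=0$ at the endpoints. Substituting a combination of $\cos\omega(x-\frac12)$ and $\cosh\omega(x-\frac12)$ gives

$$\tan(\omega/2)+\tanh(\omega/2)=0.$$

There is one root in each interval $(2\pi j-\pi/2,\,2\pi j)$, $j\ge1$, and there are no other positive roots. This proves the first assertions.

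Write $g=d_0+d_1(x-\frac12)+\sum_{k\le K}\gamma_k\Phi_k$. In $L_2$ we have $x-\frac12=\sum_k\xi_k\Phi_k$, with $\xi_{2j-1}=0$ and $\xi_{2j}=-1/(\sqrt2\pi j)$. Hence

$$\|g\|_2^2\ge\sum_{k\le K}(\gamma_k+d_1\xi_k)^2+\frac{cd_1^2}K,$$

whereas

$$J(g)=\sum_{k\le K}\frac{\gamma_k^2}{\delta_k}\le CK^4\sum_{k\le K}(\gamma_k+d_1\xi_k)^2+CK^3d_1^2 .$$

These two inequalities give (B.1). ∎

*Proof of Theorem 3.* We may assume that no bin is empty. Let $N=C_0\bar K$ and $g\in\tilde{\mathcal H}_{\bar K}$. By (B.1) and the interpolation inequality $\|g'\|_2^2\le C\|g\|_2(\|g\|_2+\|g''\|_2)$, we have $\|g'\|_2\le C\bar K\|g\|_2$.

Let $m_j$ be the average of $g(x_i)^2$ over the design points in bin $j$. If $C_0$ is large enough,

$$\Big|\frac1N\sum_jm_j-\|g\|_2^2\Big|\le\frac1N\int_0^1|(g^2)'|\le\frac12\|g\|_2^2 .$$

The quantity $\|g\|_n^2$ is the average of the $m_j$ weighted by the bin counts. Thus $c_1\|g\|_2^2\le\|g\|_n^2\le3\kappa c_1\|g\|_2^2$ for some $c_1>0$ that does not depend on $g$. By (5) and Lemma 4,

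$$e_K(S_K)\ge c\,c_1K^{-4},\qquad \|S_{\bar K}-S_{K-1}\|\le C\kappa c_1K^{-4}.$$

This is (4) with $\chi\le C\kappa$, and Theorem 1 gives the risk bound. ∎

## Appendix C. Proof of Theorem 4

Call $0,1/7,\dots,1$ the knots, and let $I=[0.45,0.55]$. For $i=0,\dots,7$, let $I_i\subset[0,1]$ be an interval of length $L^{-10}$ containing $i/7$. Define the measure

$$d\nu=\Big(1+L^4\,\mathbf 1_I+L^{24}\sum_{i=0}^7\mathbf 1_{I_i}\Big)dx .$$

Write $|\nu|$ for its total mass and $\|\cdot\|_\nu$ for its $L_2$ norm. Take $w$ to be the density of $\nu/|\nu|$, and take $\lambda=L^4/|\nu|$. Throughout, $L$ is sufficiently large, so the intervals are disjoint and $\max w/\min w\le2L^{24}$.

For positive integers $j$ and $q$, put

$$a_j=\sin^4\frac{\pi j}7\,\sin\frac{2\pi j}7,\qquad s_{j,q}=\sum_{\substack{1\le k\le q\\k\equiv\pm j\ (\mathrm{mod}\ 7)}}k^{-4},\qquad s_j=\lim_{q\to\infty}s_{j,q}.$$

For $q\ge7$, let $g_q$ minimize $J$ among the functions in $\tilde{\mathcal H}_{2q}$ that agree at the knots with $\sum_{r=1}^3a_rs_r^2\sin2\pi rx$. Let $\mathcal Q$ be the set of multiples of $7\lceil\sqrt L\rceil$ in $[L,2L]$. Then $|\mathcal Q|\ge\sqrt L/8$.

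**Lemma 5.** *For $q\in\mathcal Q$, the quantities $\|g_q\|_\infty$, $\|g_q'\|_\infty$ and $J(g_q)$ are bounded by an absolute constant. For distinct $q,q'\in\mathcal Q$,*

$$cL^{-4}\le\|g_q-g_{q'}\|_\nu^2\le CL^{-4}.$$

*Proof.* The minimizer is unique and the prescribed values are odd about $1/2$, so $g_q$ is odd. Since $g_q(0)=0$, Lemma 4 shows that it is a combination of $\sin2\pi jx$, $j\le q$.

At the knots, $\sin2\pi jx=\pm\sin2\pi rx$ if $j\equiv\pm r$ modulo $7$, and it vanishes if $7$ divides $j$. Minimizing separately over the three classes $r=1,2,3$ gives

$$g_q(x)=\sum_{j\le q}\frac{a_js_j^2}{s_{j,q}}\,\frac{\sin2\pi jx}{j^4}.$$

The coefficients are $O(j^{-4})$, which proves the first assertion.

Suppose that $7$ divides $q$ but not $j$. In each interval $[q+7l,q+7l+7]$, the two integers congruent to $\pm j$ are symmetric about the midpoint. Taylor's formula therefore gives

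$$s_j-s_{j,q}=\frac27\int_q^\infty t^{-4}\,dt+O(q^{-5})=\frac2{21q^3}+O(q^{-5}).$$

Consequently, uniformly in $x$,

$$g_q(x)=g_\infty(x)+\frac{2}{21q^3}\,v(x)-\sum_{j>q}a_js_j\frac{\sin2\pi jx}{j^4}+O(q^{-5}),\tag{C.1}$$

where

$$g_\infty(x)=\sum_{j\ge1}a_js_j\frac{\sin2\pi jx}{j^4},\qquad v(x)=\sum_{j\ge1}a_j\frac{\sin2\pi jx}{j^4}.$$

The numbers $a_j$ were chosen to make $v$ vanish on $I$. To see this, let $B$ be the periodized cubic B-spline with knots $0,\pm1/7,\pm2/7$. Its Fourier coefficients are proportional to $j^{-4}\sin^4(\pi j/7)$. Hence $v(x)$ is a multiple of $B(x-\frac17)-B(x+\frac17)$, which is zero on $[3/7,4/7]\supset I$.

Put $z=e^{2\pi\mathrm ix}$. On $I$, $z^7$ is bounded away from $1$. Summing by parts twice within each residue class in (C.1) gives, uniformly on $I$,

$$g_q(x)-g_\infty(x)=-q^{-4}\operatorname{Im}\{z^qW(x)\}+O(q^{-5}),\qquad W(x)=\frac{\sum_{r=1}^6a_rs_rz^r}{1-z^7}.$$

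The function $W$ is continuous on $I$ and has only finitely many zeros. Since $|q-q'|\ge\sqrt L$, the Riemann–Lebesgue lemma yields

$$\int_I(g_q-g_{q'})^2\,dx=\frac{q^{-8}+q'^{-8}}2\int_I|W|^2\,dx+o(L^{-8})\asymp L^{-8},$$

uniformly over distinct $q,q'\in\mathcal Q$. So the term $L^4\mathbf 1_I$ of $\nu$ contributes order $L^{-4}$.

By (C.1), $\|g_q-g_{q'}\|_\infty=O(L^{-3})$, so the Lebesgue term contributes $O(L^{-6})$. The two functions agree at the knots and have bounded derivatives, so they differ by $O(L^{-10})$ on each $I_i$. Those intervals also contribute $O(L^{-6})$. ∎

Let $A_K^\nu$ be the operator on $L_2(\nu)$ that maps $f$ to the minimizer of $\|f-g\|_\nu^2+L^4J(g)$ over $\tilde{\mathcal H}_K$.

**Lemma 6.** *For every $K$, $\operatorname{tr}A_K^\nu<10$. For $q\in\mathcal Q$, $\|g_q-A_{2q}^\nu g_q\|_\nu^2\le CL^{-6}$.*

*Proof.* Put $\|g\|_*^2=\|g\|_\nu^2+L^4J(g)$. The trace equals $\sum_j\|u_j\|_\nu^2$ for any basis $(u_j)$ of $\tilde{\mathcal H}_K$ that is orthonormal for $\|\cdot\|_*$. Choose it so that all but at most eight members vanish at the knots. The exceptional members contribute at most $8$.

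If $g$ vanishes at the knots, Rolle's theorem gives $\|g'\|_\infty\le J(g)^{1/2}\le L^{-2}\|g\|_*$. The remaining members therefore satisfy $\sum_ju_j(x)^2\le L^{-4}\operatorname{dist}(x,\text{knots})^2$. Integrating gives

$$\operatorname{tr}A_K^\nu\le8+L^{-4}(1+L^4+8L^{-6})<10 .$$

For the second assertion, put $u=g_q-A_{2q}^\nu g_q\in\tilde{\mathcal H}_{2q}$. The normal equations give

$$\|u\|_*^2=L^4J(g_q,u).$$

The union of the spaces $\tilde{\mathcal H}_K$ is dense in $W_2^2$. So there is an absolute $K_0$ for which evaluation at the knots maps $\tilde{\mathcal H}_{K_0}$ onto $\mathbb R^8$. Choose $u_0\in\tilde{\mathcal H}_{K_0}$ with the same knot values as $u$ and with $J(u_0)^{1/2}\le C\max_i|u(i/7)|$. The minimality of $g_q$ gives $J(g_q,u-u_0)=0$. Hence

$$\|u\|_*^2\le CL^4\max_i|u(i/7)|.$$

Since $\nu(I_i)\ge L^{14}$ and $\|u'\|_\infty\le C\{\|u\|_2+J(u)^{1/2}\}$,

$$|u(i/7)|\le L^{-7}\|u\|_\nu+L^{-10}\|u'\|_\infty\le CL^{-7}\|u\|_* .$$

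It follows that $\|u\|_*\le CL^{-3}$. ∎

*Proof of Theorem 4.* For a small absolute constant $\gamma>0$, let $\mathcal F$ consist of the functions

$$f_q=\Big(\frac{\gamma\sigma^2|\nu|L^4\log L}n\Big)^{1/2}g_q,\qquad q\in\mathcal Q .$$

Keep $L$ fixed and let $n\to\infty$. On the finite-dimensional space $\tilde{\mathcal H}_{4L}$, the quadratic form $|\nu|\,\|g\|_n^2$ converges to $\|g\|_\nu^2$. Consequently, for $K\le4L$ and $q\in\mathcal Q$,

$$\operatorname{tr}A_{K,\lambda}\to\operatorname{tr}A_K^\nu,\qquad \|(I-A_{2q,\lambda})\mathbf f_q\|^2\to\gamma\sigma^2L^4(\log L)\,\|g_q-A_{2q}^\nu g_q\|_\nu^2 .$$

By Lemma 6, the traces are eventually at most $10$, and the squared bias is eventually at most $\sigma^2$. The total variance is $\sigma^2\operatorname{tr}A_{2q,\lambda}^2\le10\sigma^2$. This proves (8). Since $|\nu|\le9L^{14}$ and the $g_q$ are bounded, we also have $\|\mathbf f_q\|\le\sigma L^{10}$.

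By Lemma 5, for large $n$ and distinct $q,q'\in\mathcal Q$,

$$c\gamma\sigma^2\log L\le\|\mathbf f_q-\mathbf f_{q'}\|^2\le C\gamma\sigma^2\log L.$$

The Kullback–Leibler divergences between the corresponding laws of $\mathbf y$ are thus at most $C\gamma\log L$. By Fano's inequality, every rule for identifying $q$ has average error probability at least

$$1-\frac{C\gamma\log L+\log2}{\log|\mathcal Q|}\ge\frac12,$$

provided that $\gamma$ is small enough. Given an estimator $\check{\mathbf f}$, apply this to the rule that selects the nearest $\mathbf f_q$. Whenever that rule errs, the squared error of $\check{\mathbf f}$ is at least $\frac14c\gamma\sigma^2\log L$. This proves (9). ∎

*Proof of Corollary 1.* The upper bound is Theorem 3. For the lower bound, take $L=\lfloor\{\min(\bar K,\kappa)/4\}^{1/24}\rfloor$, so that $4L\le\bar K$. Use the quantiles of $w$ as design points. As $n\to\infty$, the imbalance tends to a limit of at most $2L^{24}\le\kappa/2$. For large $n$, (8) and (9) show that every estimator exceeds the oracle risk by at least $(c\log L-11)\sigma^2$ for some $f$. This is of order $\sigma^2\log\min(\bar K,\kappa)$. ∎
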